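\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Eff}{\mathcal{E}}

\title{\bf Robust control for a SIR epidemic model\\ with an unknown limit on the quarantine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Susceptible-Infected-Recovered (SIR) model in which a lock-down can lower the reproduction number from $\sigma_0$ to $\sigma_1$ before a deadline $T$, with no running cost. The population tolerates a total time $\tau$ of lock-down, and the planner learns $\tau$ only when it has been used up. When $\sigma_1\le 1$ and there are no restrictions outside the lock-down, we give an explicit starting time that averts, simultaneously for every $\tau$, at least the fraction $e^{-1/e}=0.692\ldots$ of the infections averted by the optimal control for that $\tau$. This holds for every $\sigma_0$, deadline and initial condition. No larger constant has this property, even for gradual, intermittent or randomized plans. Both hypotheses are needed. For each $\sigma_1>1$ the bound fails for some data, and if $\sigma_1$ is unrestricted, deterministic plans guarantee no positive fraction. When a mild quarantine is in force until $T$, we give examples in which two lock-downs guarantee a fixed fraction, while the guarantee of any single lock-down is arbitrarily small.
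\end{abstract}

\section{Introduction}

During the Covid-19 pandemic, governments had to decide when to begin a lock-down without knowing for how long it would be obeyed. Adherence is a limited resource. If it is spent too early, it may run out before the measure has had much effect. If it is kept for too long, part of it is wasted.

In this article we examine that decision in the SIR model of Kermack and McKendrick \cite{KM}, with the aim of reducing the final size of the epidemic. The problem is well understood when the limits of the intervention are known. Ketcheson \cite{Ket} and Bliman, Duprez, Privat and Vauchelet \cite{BDPV} treated a deadline $T$. Bliman and Duprez \cite{BD} and Feng, Iyer and Li \cite{FIL} treated a prescribed duration, and Britton and Leskel\"a \cite{BL} an integral budget. The work closest to ours is that of Balderrama, Peressutti, Pinasco, S\'anchez de la Vega and Vazquez \cite{BPPSV}, extended in \cite{BPSV} to a limited hospital capacity. They combine a deadline $T$ with a bound $\tau$ on the strict quarantine, which stands for the time during which the population adheres to it. The optimal control is a single lock-down, and they characterize its starting time. In their simulations this time hardly changes with $\tau$ in one regime, and equals $T-\tau$ in another.

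Unlike the rates of contagion and recovery, $\tau$ cannot be estimated from the early course of the outbreak. This leads to three questions:
\begin{enumerate}
\item If $\tau$ is unknown, what fraction of the optimal benefit can be guaranteed, and when should the lock-down begin?
\item Does it matter whether the lock-down suppresses the epidemic or only mitigates it?
\item Can ignorance of $\tau$ be a reason to split the quarantine?
\end{enumerate}

We compare a plan, which is followed until adherence runs out, with the optimal control of a planner who knows $\tau$. The \emph{efficiency} of the plan is the worst ratio, over all $\tau$, of the numbers of infections that they avert. This criterion is borrowed from the competitive analysis of knapsack problems with unknown capacity \cite{DKMS,DKW}. Those results concern monotone objectives and do not apply here, because adding days of lock-down can increase the final size \cite{BL}. The sensitivity of interventions to errors in timing has been examined in \cite{MRPL,DKM,BL}, but we know of no earlier guarantee for an unknown $\tau$.

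Our main result, Theorem \ref{th:main}, answers the first question in the setting of the main theorem of \cite{BPPSV}: there is no running cost, no mild quarantine, and the reproduction number under lock-down satisfies $\sigma_1\le1$. An explicit single lock-down has efficiency at least $e^{-1/e}$, whatever the other parameters are. Theorem \ref{th:sharp} shows that this is the best uniform constant, even among randomized plans of arbitrary shape.

As for the second question, the guarantee $e^{-1/e}$ holds for all deadlines and initial data exactly when $\sigma_1\le1$ (Corollary \ref{co:iff}). If $\sigma_1$ may be large, all deterministic plans can have arbitrarily small efficiency (Theorem \ref{th:mitigation}).

The third question has a positive answer in the full model of \cite{BPPSV}, where a mild quarantine is in force until $T$. Splitting never helps in that model when $\tau$ is known. When $\tau$ is unknown, it can raise the efficiency by an unbounded factor (Theorem \ref{th:split}).

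Section \ref{se:model} introduces the model. In Section \ref{se:timing} we bound the loss caused by moving a lock-down, and in Section \ref{se:main} we construct the plan and prove that the constant is sharp. Section \ref{se:general} deals with mitigation and with mild quarantines, and Section \ref{se:conclusions} contains our conclusions. Two computations of derivatives are given in the Supplement.

\section{Description of the model}
\label{se:model}

We take the mean infectious period as the unit of time. The fractions of susceptible and infected individuals satisfy
\begin{equation}\label{eq:SIR}
x'=-\sigma(t)xy,\qquad y'=\sigma(t)xy-y,
\end{equation}
with initial data $x_0,y_0>0$, $x_0+y_0\le1$. Fix $T>0$ and $0\le\sigma_1<\sigma_2\le\sigma_0$. A control is a measurable function with $\sigma(t)\in[\sigma_1,\sigma_2]$ on $[0,T]$ and $\sigma(t)=\sigma_0$ for $t>T$. The \emph{lock-down} on a subset of $[0,T]$ is the control equal to $\sigma_1$ on that subset and to $\sigma_2$ on the rest of $[0,T]$. The adherence used up to time $t\le T$ is
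\[
B(t)=\int_0^t\frac{\sigma_2-\sigma}{\sigma_2-\sigma_1},
\]
so that $B(T)\le\tau$ is the constraint of \cite{BPPSV}. Let $x_\infty(\sigma)=\lim_{t\to\infty}x(t)$. The infections averted by $\sigma$, and their optimal value, are
\[
\Delta(\sigma)=x_\infty(\sigma)-x_\infty(\bar\sigma),\qquad
\Delta^*(\tau)=\max\{\Delta(\sigma):B(T)\le\tau\},
\]
where $\bar\sigma$ equals $\sigma_2$ on all of $[0,T]$. We use the following result.

\begin{proposition}[{\cite[Proposition 1 and Theorem 1]{BPPSV}}]\label{pr:known}
For $0<\tau<T$, the maximum $\Delta^*(\tau)$ is attained by the lock-down on some interval $[t,t+u]\subset[0,T]$ with $u\le\tau$.
\end{proposition}

A \emph{plan} is a control $\sigma$ chosen without knowledge of $\tau$. The control that is actually applied, $\sigma^\tau$, agrees with $\sigma$ while $B(t)<\tau$ and with $\bar\sigma$ afterwards. The dynamics are deterministic and reveal nothing about $\tau$ before adherence ends, so feedback rules give no further plans. The efficiency of $\sigma$ is
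\begin{equation}\label{eq:eff}
\Eff(\sigma)=\inf_{0<\tau<T}\frac{\Delta(\sigma^\tau)}{\Delta^*(\tau)}.
\end{equation}
For a randomized plan, the numerator is replaced by its expectation. The denominator is positive in all the cases that we consider. \emph{Except in Section \ref{se:mild}, we assume $\sigma_2=\sigma_0$.}

It is convenient to use the variables
\[
a=\frac{\sigma_1}{\sigma_0},\quad b=1-a,\quad R=\sigma_0x,\quad r=R-1,\quad q=\log R,\quad Y=\sigma_0y,
\]
and the convex functions
\[
h(q)=e^q-1-q,\qquad H(z)=-z-\log(1-z)=\int_0^z\frac{\zeta\,d\zeta}{1-\zeta}\quad(z<1).
\]
They satisfy $h(q)=H(-r)$ and $h(-q)=H(r/R)$. The power series of $h$ gives, for $q\ge0$ and $0\le\rho\le1$,
\begin{equation}\label{eq:h}
h(-q)\le h(q),\qquad h(\rho q)\le\rho^2h(q),\qquad h(q)\le\frac{q^2}{2-2q/3}\ \text{ if } q\le1.
\end{equation}

By \eqref{eq:SIR}, the quantity $m=Y+h(q)$ has derivative $-(\sigma_0-\sigma)y$. It is constant once the intervention is over, and its last value determines the final size (see \cite{Ket,BDPV}). Namely, $s=\sigma_0x_\infty$ and $z=1-s$ belong to $(0,1)$, and
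\begin{equation}\label{eq:final}
m=H(z)\le\frac{z^2}{2(1-z)}.
\end{equation}
A bar will denote the quantities that correspond to $\bar\sigma$. Thus $\bar m,\bar z,\bar s$ are constants, while $\bar R,\bar r,\bar q,\bar Y$ and $\bar h=h(\bar q)$ depend on time. We write $g=\bar m-m$. At the end of the intervention,
\begin{equation}\label{eq:g}
g=\int_0^T(\sigma_0-\sigma)y=H(\bar z)-H(z),\qquad \sigma_0\Delta=\bar z-z.
\end{equation}

\section{The loss from moving a lock-down is bounded uniformly in its duration}
\label{se:timing}

In this section we assume $\sigma_1\le1$. Consider the lock-down on $[t,t+u]$. We regard the values of $R,r,q,Y,m,g$ at its end, and the numbers $z,s$ given by \eqref{eq:final}, as functions of $(t,u)$. Barred quantities are evaluated at the starting time $t$. A prime denotes a derivative in $u$ and a dot a derivative in $t$. Integrals with no differential are taken in the duration. Define
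\[
\delta=1-aR=b-ar,\quad n=\frac{Y}{\bar Y},\quad \ell=\int_0^un,\quad I=\int_0^u\frac rn,\quad P=nI,\quad K=n-P.
\]
The assumption on $\sigma_1$ gives
\begin{equation}\label{eq:supp}
a(R+Y)\le1 .
\end{equation}
In particular $\delta>0$. From \eqref{eq:SIR} and \eqref{eq:final} we have
\begin{equation}\label{eq:odes}
\begin{gathered}
\bar q-q=a\bar Y\ell,\qquad g=b\bar Y\ell,\qquad (R+Y)'=-Y,\qquad m'=-bY,\\
z'=-bY\frac{1-z}{z},\qquad n'=-\delta n,\qquad P'=r-\delta P,\qquad K'=-r-\delta K.
\end{gathered}
\end{equation}
Hence $n$ decreases from $1$. Also $K\le1$, because $1-K$ vanishes at $u=0$ and $(1-K)'=bR-\delta(1-K)$.

Let $F(t,u)=\bar z-z$, which is $\sigma_0$ times the infections averted. For $u>0$ put
\[
N=\frac{\dot F}{F},\qquad V=\frac{F'-\dot F}{F}.
\]
Thus $N$ is the relative gain from delaying the whole lock-down, and $V$ is the relative gain from advancing its beginning while its end stays fixed. In the Supplement we check that
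\begin{equation}\label{eq:dF}
F'=bY\frac{1-z}{z}>0,\qquad \dot F=IF',
\end{equation}
and that $Q=\partial_t\log F'$ is given by
\begin{equation}\label{eq:Q}
Q=\frac rn-\delta I+\frac{b\bar YP}{z^2}
=\bar r-a\bar Y\int_0^uR(1+aP)+\frac{b\bar YP}{z^2}.
\end{equation}
Formulas equivalent to \eqref{eq:dF} appear in \cite{FIL,BD,BPPSV}. Since $\dot F=\int_0^uQF'$, we have
\begin{equation}\label{eq:NQ}
N(t,u)\le\max_{[0,u]}Q(t,\cdot).
\end{equation}

We split $[0,T]$ at two times. Let $t_H$ be the first $t\in[0,T]$ with $q(t,T-t)\le0$, that is, the first starting time for which a lock-down held until $T$ ends in herd immunity. Let $t_P$ be the first $t\in[0,T]$ with $\bar q(t)\le0$, which is the time of the uncontrolled peak. If either time does not exist, we set it equal to $T$. Since $q\le\bar q$, we have $t_H\le t_P$. The Supplement also gives
\begin{equation}\label{eq:qT}
\frac{d}{dt}\,q(t,T-t)=-\bar Y(1-aK)<0,
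\end{equation}
so $q(t,T-t)$ changes sign at most once. Finally, we define
\begin{equation}\label{eq:indices}
\Theta(t)=I(t,T-t),\qquad \Pi(t)=\frac{\bar h}{a\bar Y}=\frac1a\Big(\frac{\bar m}{\bar Y}-1\Big).
\end{equation}
The function $\Pi$ will be used only when $t_H<t_P$, which forces $a>0$.

The first lemma concerns starting times before $t_H$.

\begin{lemma}\label{le:early}
Let $t<t_H$ and $\Theta(t)\le1$. Then $0<N(t,u)\le-\dot\Theta(t)$ for all $0<u\le T-t$.
\end{lemma}

\begin{proof}
Let $d=T-t$. On $[0,d]$ we have $r>0$, so $0\le I\le\Theta\le1$ and $0\le P\le n\le1$. By \eqref{eq:dF}, $N>0$. We prove that, on $[0,d]$,
\begin{equation}\label{eq:sandwich}
Q\le\bar r+\bar\delta\Theta+b\bar Y\int_0^dR\le-\dot\Theta,
\end{equation}
where $\bar\delta=1-a\bar R$. The lemma then follows from \eqref{eq:NQ}.

\emph{The second inequality.} In the Supplement we obtain
\begin{equation}\label{eq:dTheta}
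-\dot\Theta=\bar r+\bar\delta\Theta+\bar Y\int_0^d\frac Rn\,(1-aK)\big(1-an(\Theta-I)\big).
\end{equation}
Since $K=n(1-I)\le1-I$, the product of the last two factors is at least $b+\varphi(I)$, where
\[
\varphi(I)=(b+aI)(1-a\Theta+aI)-b.
\]
The function $\varphi$ is nondecreasing on $[0,\Theta]$ and $\int_0^\Theta\varphi\,dI=a^2\Theta^2(3-\Theta)/6\ge0$. The positive weight $R/r$ is also nondecreasing as a function of $I$. By Chebyshev's integral inequality,
\[
\int_0^d\frac Rn\,\varphi(I)=\int_0^\Theta\frac Rr\,\varphi(I)\,dI\ge0 .
\]
As $n\le1$, the second inequality in \eqref{eq:sandwich} follows.

\emph{The first inequality.} By \eqref{eq:final},
\begin{equation}\label{eq:splitz}
\frac1{z^2}=\frac1z+\frac{1-z}{z^2}\le\frac1z+\frac1{2m}.
\end{equation}
We estimate $P/z$ and $P/m$ separately.

Put $\beta=r/(Rz)$. Since $H(\beta z)=h(-q)\le h(q)<H(z)$, we have $0<\beta<1$ and
\[
Y\le H(z)-H(\beta z)\le\frac{z^2(1-\beta^2)}{2(1-z)} .
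\]
Using $b\ge ar$, we get
\[
-\delta+bY\frac{1-z}{z^2}\le ar-b\,\frac{1+\beta^2}{2}\le ar\,\frac{1-\beta^2}2 .
\]
Therefore
\[
\Big(\frac Pz\Big)'=\frac rz+\frac Pz\Big(-\delta+bY\frac{1-z}{z^2}\Big)\le R\,\frac{\beta(3-\beta^2)}2\le R,
\]
and so
\begin{equation}\label{eq:Pz}
\frac Pz\le\int_0^uR .
\end{equation}

Next we show that $\bar rr\le2Rm$. As a function of $\ell$, $\delta=1-a\bar Re^{-a\bar Y\ell}$ is positive, nondecreasing and concave. Hence
\[
1-n=\int\delta\,d\ell\ge\frac{\delta\ell}2,\qquad \frac1n-1=\int_0^u\frac\delta n\le\delta\int_0^u\frac1n .
\]
These inequalities give $n\int_0^u n^{-1}\ge\ell/2$. Since $r$ is nonincreasing, $r\ell/2\le P\le n$. By \eqref{eq:supp}, $\bar r-r=\int_0^uaRY\le\bar Y\ell$, so that $r(\bar r-r)\le2Y$. Moreover $h(q)=\int_0^r\zeta(1+\zeta)^{-1}d\zeta\ge r^2/(2R)$. Adding, we obtain $\bar rr\le2Y+2Rh(q)\le2Rm$.

Now $Y\le m$ gives
\[
\Big(\frac Pm\Big)'=\frac rm+\frac Pm\Big(-\delta+\frac{bY}m\Big)\le\frac{r(1+aP)}m .
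\]
We multiply by $b\bar Y/2$, write $b=\bar\delta+a\bar r$, and use $\bar Y/m\le1/n$, $1+aP\le2$ and $\bar rr\le2Rm$. The result is
\[
\frac{b\bar Y}2\Big(\frac Pm\Big)'\le\bar\delta\,\frac rn+a\bar YR(1+aP).
\]
Integrating, and combining with \eqref{eq:Q}, \eqref{eq:splitz} and \eqref{eq:Pz}, we find $Q\le\bar r+\bar\delta I+b\bar Y\int_0^uR$. This proves \eqref{eq:sandwich}.
\end{proof}

Between $t_H$ and $t_P$ the role of $\Theta$ is taken by $\Pi$.

\begin{lemma}\label{le:late}
Let $t_H\le t<t_P$. Then
\begin{equation}\label{eq:qb}
b\bar q<a\bar m,\qquad 0<\bar q<b,
\end{equation}
and $N(t,u)\le-\dot\Pi(t)$ for all $u>0$.
\end{lemma}

\begin{proof}
We have $\bar q>0$, and by \eqref{eq:qT} there is $u_H\le T-t$ with $q(t,u_H)=0$. At that point $0<m=\bar m-b\bar q/a$, which is the first inequality. Since $\bar R+\bar Y=1+\bar q+\bar m$, inequality \eqref{eq:supp} reads $a\bar q+a\bar m\le b$. Thus $\bar q=a\bar q+b\bar q<b$.

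Note that $-\dot\Pi=\bar r\bar m/(a\bar Y)>0$. If $I(t,u)<0$, then $N<0$ and there is nothing to prove. Otherwise $I\ge0$ on $[0,u]$, because $I$ first increases and then decreases. By \eqref{eq:NQ}, it suffices to bound $Q$ on that interval. From \eqref{eq:final}, $Y(1-z^2)/z^2\le Y/m\le1$, that is, $Y/z^2\le1+Y$. Since $\bar YP=YI$, the first expression in \eqref{eq:Q} gives
\begin{equation}\label{eq:Q2}
Q\le\frac rn(1+aP)+b\bar YP .
\end{equation}

On $[0,u_H]$ write $q=(1-v)\bar q$ with $0\le v\le1$. Then $r\le(1-v)\bar r$ by convexity, $m\ge(1-v)\bar m$ by \eqref{eq:qb}, and $h(q)\le(1-v)^2\bar h$ by \eqref{eq:h}. Hence $Y\ge(1-v)(\bar Y+v\bar h)$, and
\[
\frac rn\le\frac{\bar r\bar Y}{\bar Y+v\bar h}\le\bar r,\qquad P\le\bar r\,nu\le\bar r\ell=\frac{v\bar r\bar q}{a\bar Y}.
\]
Also $0\le\bar r\bar q-\bar h=\bar Rh(-\bar q)\le\bar h/a$. Therefore
\[
\frac rn(1+aP)\le\bar r\,\frac{\bar Y+v\bar r\bar q}{\bar Y+v\bar h}\le\bar r\Big(1+\frac{\bar h}{a\bar Y}\Big),
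\qquad b\bar YP\le\frac{b\bar r}a .
\]
Both bounds persist after $u_H$ as long as $I\ge0$, since there $r\le0$ and $P'=r-\delta P\le0$. Their sum is $\bar r\bar m/(a\bar Y)$, so \eqref{eq:Q2} completes the proof.
\end{proof}

We also need a bound in the opposite direction, for the gain from starting earlier.

\begin{lemma}\label{le:advance}
For all $t$ and all $u>0$ we have $(\bar q-q)V\le\bar Y$.
\end{lemma}

\begin{proof}
Put $\omega=1-\bar s/s\in(0,1)$, so that $F=s\omega$. By \eqref{eq:odes} and \eqref{eq:dF},
\[
(\bar q-q)V=\bar Y\cdot\frac Kz\cdot\frac{ag}\omega .
\]
Let $\mu=\min\{\bar z,\,b+az\}$, a positive nonincreasing function of $u$. It is enough to prove that $K/z\le1/\mu$ and $ag/\omega\le\mu$.

We have
\[
\Big(\frac Kz\Big)'=-\frac rz+\frac Kz\Big(ar-b+bY\frac{1-z}{z^2}\Big).
\]
Consider a point where $K/z>1/\mu$. If $r\ge0$, then \eqref{eq:final} gives $(K/z)'\le-(r/z)(1-aK)\le0$. If $r<0$, the convexity of $H$ gives $Y=H(z)-H(-r)\le(z+r)z/(1-z)$, and then
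\[
\Big(\frac Kz\Big)'\le-\frac rz\Big(1-(b+az)\frac Kz\Big)\le0 .
\]
Thus $K/z$ cannot increase while it exceeds the nondecreasing function $1/\mu$. Its initial value is $1/\bar z\le1/\mu$, so $K/z\le1/\mu$ for all $u$.

Now put $\xi=\log(s/\bar s)=-\log(1-\omega)$. By \eqref{eq:g},
\[
g=\int_{\bar s}^s\frac{1-\zeta}\zeta\,d\zeta=\xi-s\omega,\qquad g\le\bar z\xi .
\]
We claim that $a\xi\le\omega$. If $\omega\le b$, then $a\xi\le(1-\omega)\xi\le\omega$. If $\omega>b$, we use $g=b(\bar R+\bar Y-R-Y)$, the inequality $R\ge s$ and \eqref{eq:supp}. They give $ag\le b(1-as)\le\omega(1-as)$, so again $a\xi=ag+as\omega\le\omega$. The claim yields both $ag/\omega\le\bar z$ and $ag/\omega\le1-as=b+az$.
\end{proof}

The last lemma compares $\Theta$ and $\Pi$ at the time where one replaces the other.

\begin{lemma}\label{le:junction}
If $t_H<t_P$, then $\Pi(t_P)=0$. If moreover $t_H>0$, then $\Theta(t_H)\ge\Pi(t_H)+\Pi(t_H)^2/7$.
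\end{lemma}

\begin{proof}
By \eqref{eq:qT}, $\bar q(T)=q(T,0)\le0$, while $\bar q(t_H)>0$. Hence $\bar q(t_P)=0$ and $\Pi(t_P)=0$.

Let $t=t_H>0$ and $p=\bar q(t_H)$. As $u$ goes from $0$ to $T-t$, $q$ goes from $p$ to $0$. By \eqref{eq:qb}, $a<1-p$. Using $(1-q)e^q\le1$, we get
\[
\delta\ge p-(1-p)(e^q-1)\ge p-(1-q)(e^q-1)\ge p-q .
\]
Since $d\ell=-dq/(a\bar Y)$, it follows that $1-n=\int\delta\,d\ell\ge(p-q)^2/(2a\bar Y)$. With $n^{-2}\ge1+2(1-n)$ and $r\ge q$,
\[
\Theta=\frac1{a\bar Y}\int_0^p\frac r{n^2}\,dq\ge\Pi+\frac1{(a\bar Y)^2}\int_0^pq(p-q)^2dq=\Pi+\frac{p^4}{12\,h(p)^2}\,\Pi^2 .
\]
By \eqref{eq:h}, $h(p)\le3p^2/4$, so the last coefficient is at least $4/27>1/7$.
\end{proof}

\section{Characterization of the best guarantee}
\label{se:main}

We set
\[
c=e^{-1/e},\qquad \psi(\theta)=\theta e^{1-\theta}.
\]
The function $\psi$ increases on $[0,1]$, with $\psi(1/e)=c$ and $\psi(1)=1$.

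\subsection{A plan for the case $\sigma_1\le1$}

With $\Theta$ and $\Pi$ as in \eqref{eq:indices}, define
\begin{equation}\label{eq:Xi}
\Xi(t)=\begin{cases}
\Theta(t)&\text{for }0\le t<t_H,\\
\Pi(t)&\text{for }t_H\le t<t_P,\\
0&\text{for }t_P\le t\le T,
\end{cases}
\qquad\quad \hat t=\min\{t\in[0,T]:\Xi(t)\le1/e\}.
\end{equation}
The function $\Xi$ is nonnegative, right-continuous and independent of $\tau$. By Lemma \ref{le:junction} and $\Theta(T)=0$, it has no upward jumps and tends to $0$ at $T$. In particular $\hat t<T$.

\begin{theorem}\label{th:main}
Let $0\le\sigma_1<\sigma_2=\sigma_0$ with $\sigma_1\le1$. For any $T>0$ and any initial data, the lock-down $\hat\sigma$ on $[\hat t,T]$ satisfies
\[
\Delta(\hat\sigma^\tau)\ge e^{-1/e}\,\Delta^*(\tau)\qquad\text{for every }0<\tau<T .
\]
\end{theorem}

\begin{proof}
Fix $\tau$. For $0\le t<T$ let $u=\min\{\tau,T-t\}$ and $G(t)=\log F(t,u)$. Since $F$ increases with the duration, Proposition \ref{pr:known} reduces the theorem to
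\begin{equation}\label{eq:goal}
G(\hat t)-G(t)\ge\log c=-1/e\qquad\text{for all }0\le t<T .
\end{equation}
The function $G$ is continuous, with $\dot G=N(t,u)$ for $t<T-\tau$ and $\dot G=-V(t,u)$ for $t>T-\tau$. In both cases $\dot G\le N(t,u)$.

By Lemma \ref{le:early}, once $\Theta\le1$ at a point of $[0,t_H)$, it decreases from that point until $t_H$.

\emph{Later starting times.} For $t\ge t_P$ we have $r\le0$, so $N\le0$. Together with Lemmas \ref{le:early} and \ref{le:late}, this gives $\dot G\le-\dot\Xi$ on $[\hat t,T)$, except at finitely many points. Since $\Xi$ has no upward jumps,
\[
G(t)-G(\hat t)\le\Xi(\hat t)-\Xi(t)\le1/e\qquad\text{for }t\ge\hat t .
\]

\emph{Earlier starting times.} On $[0,t_H)$ we have $N>0$ and, by \eqref{eq:dF},
\[
V(t,T-t)=\Big(\frac1\Theta-1\Big)N(t,T-t).
\]
Thus $\dot G\ge0$ where $\Theta\ge1$. Where $\Theta\le1$, Lemma \ref{le:early} gives $\dot G\ge(1/\Theta-1)\dot\Theta=\frac d{dt}\log\psi(\Theta)$. As $\psi\le1$, we conclude that
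\begin{equation}\label{eq:left1}
G(t_2)-G(t_1)\ge\log\psi\big(\min\{1,\Theta(t_2)\}\big)\qquad\text{for }t_1<t_2\le\min\{t_H,\hat t\}.
\end{equation}
On $[t_H,t_P)$ we have
\begin{equation}\label{eq:left2}
\dot G\ge-\frac{\bar Y}{\bar q}=\frac d{dt}\log\bar q .
\end{equation}
Indeed, if $q(t,u)\le0$, this follows from $\dot G\ge-V$ and Lemma \ref{le:advance}. If $q(t,u)>0$, then $u<T-t$ and $\dot G=N>0$.

We may assume $\hat t>0$, and we distinguish two cases.

\begin{enumerate}
\item Suppose $\hat t\le t_H$. Then $\Theta(\hat t)\ge1/e$ by continuity, and \eqref{eq:left1} gives \eqref{eq:goal} for $t<\hat t$.

\item Suppose $\hat t>t_H$. Then $\hat t<t_P$ and $\Pi(\hat t)=1/e$. Put
\[
\Pi_H=\Pi(t_H)>1/e,\qquad p=\bar q(t_H),\qquad \rho=\bar q(\hat t)/p\in(0,1).
\]
Let $\theta=\min\{1,\Theta(t_H)\}$ if $t_H>0$, and $\theta=1$ if $t_H=0$. By \eqref{eq:left1} and \eqref{eq:left2}, it suffices to prove that $\rho\,\psi(\theta)\ge c$. By Lemma \ref{le:junction}, $\theta\ge\min\{1,\Pi_H+\Pi_H^2/7\}$.

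Assume first that $\Pi_H\le0.65$. Since $\bar Y$ increases before $t_P$, \eqref{eq:h} gives $\rho^2\ge h(\rho p)/h(p)\ge1/(e\Pi_H)$. Hence
\[
\log\big(\rho\,\psi(\theta)\big)\ge\tfrac12+\tfrac12\log\Pi_H-\Pi_H .
\]
The right side is concave in $\Pi_H$. It equals $-1/e$ at $1/e$, and it exceeds $-0.366>-1/e$ at $0.65$. So it is at least $-1/e$ in between.

Assume now that $\Pi_H>0.65$. Then $\theta\ge0.71$ and $\psi(\theta)>0.948$. The equation $\Pi(\hat t)=1/e$ reads $(e+a)h(\rho p)=a\bar m$, and $a\bar m>bp>p^2$ by \eqref{eq:qb}. The last inequality in \eqref{eq:h} and $p<b$ then give
\[
2\le(e+a)\rho^2+\tfrac23b\rho\le(e+1)\max\{\rho,\tfrac23\}^2 .
\]
Since $\sqrt{2/(e+1)}>0.733>2/3$, we get $\rho>0.733$. Therefore $\rho\,\psi(\theta)>0.694>c$.
\end{enumerate}
This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
In the original variables,
\[
\Theta(t)=y(t)\int_t^T\frac{\sigma_0x-1}{y},
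\]
computed along the lock-down on $[t,T]$. This is the quotient $w/\alpha$ of \cite{BPPSV}, where a planner whose bound $\tau$ is not active starts when it reaches $1$. If $\hat t<t_H$, our plan waits until it reaches $1/e$. If $\hat t>t_H$, our plan starts when the prevalence reaches $y_{\max}/(1+\sigma_1/(e\sigma_0))$, where $y_{\max}=\bar m/\sigma_0$ is the height of the uncontrolled peak.
\end{remark}

\subsection{The constant cannot be improved}

The extremal situation is a deadline that falls in the phase of exponential growth.

\begin{theorem}\label{th:sharp}
Let $0\le\sigma_1<\sigma_2=\sigma_0$ with $\sigma_0>1$, and put $\nu=(1-\sigma_1)/(\sigma_0-1)$. Let $\Eff_\varepsilon$ be the supremum of the efficiencies of all randomized plans for $T=2/(\sigma_0-1)$ and $(x_0,y_0)=(1-\varepsilon,\varepsilon)$.
\begin{enumerate}
\item For $\sigma_1\le1$: $\limsup_{\varepsilon\to0}\Eff_\varepsilon\le e^{\nu}e^{-1/e}$.
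\item For $\sigma_1>1$: $\limsup_{\varepsilon\to0}\Eff_\varepsilon<e^{-1/e}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We measure $t$, $B$ and $\tau$ in units of $1/(\sigma_0-1)$, so that $T=2$. Note that $\nu>-1$. Uniformly over controls and over $t\le2$,
\[
x=1+O(\varepsilon),\qquad y=\varepsilon e^{t-(1+\nu)B(t)}\big(1+O(\varepsilon)\big).
\]
Since $\sigma_0>1$, $\bar z$ has a limit in $(0,1)$. By \eqref{eq:g},
\[
\Delta(\sigma)=C_\varepsilon\,\Gamma(\sigma)\big(1+O(\varepsilon)\big),\qquad \Gamma(\sigma)=\int_0^2e^{t-2-(1+\nu)B(t)}\,dB(t),
\]
where $C_\varepsilon>0$ does not depend on $\sigma$. It is therefore enough to bound the efficiency defined with $\Gamma$ in place of $\Delta$.

The function $t-B(t)$ is nondecreasing. Hence a control with $B(2)=D$ satisfies
\[
\Gamma\le\Phi(D):=e^{-D}\int_0^De^{-\nu\zeta}d\zeta,
\]
with equality for the lock-down on $[2-D,2]$. Given a plan, let $t_0=\max\{t\le2:B(t)=0\}$ and $p=e^{t_0-2}$. As $\tau\to0$, $\Gamma(\sigma^\tau)/\tau$ tends to $p$ and is bounded by $1$, while $\Phi(\tau)/\tau\to1$. By dominated convergence, the efficiency of a randomized plan is at most $\mathbb{E}p$.

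Now take $\tau=1$. The adherence used is at most $\min\{1,-\log p\}$. For $\nu\le0$, $\Phi$ is nondecreasing on $[0,1]$, because its logarithmic derivative is at least $1/D-1$. So the ratio at $\tau=1$ is at most
\[
\Psi_\nu(p)=\frac{\Phi(\min\{1,-\log p\})}{\Phi(1)} .
\]
On $[1/e,1]$ this is a positive multiple of $p^{1+\nu}-p$ if $\nu<0$, and of $-p\log p$ if $\nu=0$. Thus $\Psi_\nu$ is continuous, nonincreasing and concave on $(0,1]$. For $\nu>0$ we have $\Phi(D)/\Phi(1)\le e^\nu\psi(D)$, so the ratio is at most $\Psi_\nu:=e^\nu\Psi_0$. By Jensen's inequality, the efficiency is at most
\[
\min\{\mathbb{E}p,\ \Psi_\nu(\mathbb{E}p)\}.
\]
Item 1 follows from $\Psi_0(c)=\psi(1/e)=c$. For $\nu<0$, the mean of $e^{-\nu\zeta}$ over $[0,1/e]$ is smaller than its mean over $[0,1]$. Hence $\Psi_\nu(c)<c$, and item 2 follows by continuity.
\end{proof}

\begin{corollary}\label{co:iff}
Let $0\le\sigma_1<\sigma_2=\sigma_0$. A plan of efficiency at least $e^{-1/e}$ exists for every deadline and every initial condition if and only if $\sigma_1\le1$. For each fixed $\sigma_1\le1$, no larger constant is valid for all $\sigma_0$. For $\sigma_1=1$, no larger constant is valid for any $\sigma_0>1$. These statements hold both for deterministic and for randomized plans.
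\end{corollary}

\begin{proof}
Combine Theorems \ref{th:main} and \ref{th:sharp}, noting that $\nu=0$ when $\sigma_1=1$ and that $\nu\to0$ as $\sigma_0\to\infty$.
\end{proof}

\section{General case}
\label{se:general}

We now remove each of the two hypotheses of Theorem \ref{th:main} in turn. In this section all quantities are again functions of time along a given control.

\subsection{Case $\sigma_1>1$ and $\sigma_2=\sigma_0$}

\begin{theorem}\label{th:mitigation}
For every $L>0$ there are $1<\sigma_1<\sigma_2=\sigma_0$, a deadline and initial data for which every deterministic plan has efficiency less than $e^{-L}$.
\end{theorem}

\begin{proof}
Fix $a>0$ so small that
\begin{equation}\label{eq:achoice}
\tfrac12e^{-L-2}\,(b/a-3L-3)>L+1 .
\end{equation}
Take $x_0=y_0=1/2$, $\sigma_1=a\sigma_0$ and $T=2\sigma_0$, and let $\sigma_0\to\infty$. The error terms below are uniform over controls. We have $\int_0^\infty y=1-x_\infty$ and $\log(2x_\infty)=-\int_0^\infty\sigma y$. Hence $x_\infty\le e^{-\sigma_1/2}=o(1/\sigma_0)$, and
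\begin{equation}\label{eq:large}
\log(2x_\infty)=g-\sigma_0+o(1),\qquad g=b\sigma_0-\int_0^\infty(\sigma-\sigma_1)y+o(1).
\end{equation}
Suppose that $\Eff(\sigma)\ge e^{-L}$. If a control $\tilde\sigma$ uses adherence at most $\tau$, then $x_\infty(\sigma^\tau)\ge e^{-L}x_\infty(\tilde\sigma)$, and so
\begin{equation}\label{eq:compare}
g(\sigma^\tau)\ge g(\tilde\sigma)-L-o(1).
\end{equation}

First let $\tau=\sigma_0$, and let $\tilde\sigma$ be the lock-down on $[0,\tau]$. Since $y\ge e^{-t}/2$, its value $x(1)$ is exponentially small in $\sigma_0$, and $y'\le-y/2$ for $t\ge1$. Thus
\[
g(\tilde\sigma)=b\sigma_0\big(1-x(\tau)-y(\tau)\big)=b\sigma_0-o(1).
\]
Put $t_1=1/\sigma_1$. By \eqref{eq:large} and \eqref{eq:compare}, the trajectory of the plan satisfies $\int_0^{t_1}(\sigma-\sigma_1)y\le L+1$ for large $\sigma_0$. On $[0,t_1]$ we have $1/3\le y\le1$. Consequently
\[
x\ge\tfrac12e^{-L-2}\ \text{ on }[0,t_1],\qquad \int_0^{t_1}(\sigma_0-\sigma)\ge b/a-3L-3 .
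\]

Now let $\tau=t_1$. Then $\sigma^\tau=\sigma$ on $[0,t_1)$ and $\int_0^T(\sigma_0-\sigma^\tau)\le b/a$. From $y\le1-x$ and \eqref{eq:achoice} we get $g(\sigma^\tau)<b/a-L-1$. On the other hand, $y=1-o(1)$ throughout the lock-down of length $t_1$ that starts at $\sigma_0^{-1/2}$, because there $x=o(1)$ and $x+y\ge1-t$. That lock-down has $g=b/a-o(1)$, which contradicts \eqref{eq:compare} for large $\sigma_0$.
\end{proof}

\subsection{Case $\sigma_2<\sigma_0$}
\label{se:mild}

Suppose that the mild quarantine alone brings the epidemic just past herd immunity. A very short early lock-down then reduces the overshoot at almost no cost in adherence. Prolonging it would leave enough susceptibles for a second wave after $T$, so the remaining adherence is better spent at the end.

\begin{theorem}\label{th:split}
Let $\sigma_1=0$, $\sigma_2=1$ and $x_0=y_0=1/2$. There is a constant $C$ such that, for every sufficiently small $\varepsilon>0$, one can choose $\sigma_0>1$ and $T$ with the following properties.
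\begin{enumerate}
\item The lock-down on $[0,\varepsilon/4]\cup[T-1,T]$ has efficiency at least $1/C$.
\item Every lock-down on a single interval has efficiency at most $C\varepsilon^{1/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The letter $C$ denotes absolute constants. Let $(\bar x,\bar y)$ solve \eqref{eq:SIR} with $\sigma\equiv1$, and let $x^\circ\in(0,1/2)$ be the limit of $\bar x$. Choose
\[
\sigma_0=\frac{1-\varepsilon}{x^\circ},\qquad \bar y(T)=\varepsilon^{3/2}.
\]
Since $-\bar y\le\bar y'\le-\bar y/2$, the time $T$ is of order $\log(1/\varepsilon)$.

For any control put $A(t)=\int_0^t(1-\sigma)y\le B(t)$, and let $\Lambda(x)=\log x-x$. On $[0,T]$, \eqref{eq:SIR} gives
\[
y=\Lambda(x)-\Lambda(x^\circ)-A .
\]
In particular $\bar x(T)=x^\circ+O(\varepsilon^{3/2})$ and $\bar q(T)=-\varepsilon+o(\varepsilon)$. The function $W=\log(x/\bar x)$ satisfies $\Lambda(x)-\Lambda(\bar x)=\lambda W$ with $\lambda(t)\in[1/2,1]$. Hence
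\[
(W-A)'=-\lambda(W-A)+(1-\lambda)A .
\]
As $A$ is nondecreasing and $1-\lambda\le\lambda$, we get $0\le W-A\le A$. Then $0\le x-\bar x\le xW\le A$, and $\log(y/\bar y)=\int_0^t(x-\bar x)-\int_0^tx\,dB$. Altogether,
\begin{equation}\label{eq:mild}
A\le q-\bar q\le2A,\qquad -B\le\log(y/\bar y)\le tA-x^\circ B .
\end{equation}

From now on quantities with no argument are evaluated at $T$. Let
\[
g=\bar m-m=\sigma_0(\bar y-y)+h(\bar q)-h(q).
\]
We still have $g=H(\bar z)-H(z)$ and $\sigma_0\Delta=\bar z-z$, and now $\bar m=O(\varepsilon^{3/2})$. So $\Delta$ has the sign of $g$, and for $g\ge0$ it lies between $g/(C\bar z)$ and $Cg/\bar z$. It is thus enough to compare values of $g$. By \eqref{eq:mild}, and since $h$ is convex and nonnegative, every control satisfies
\begin{equation}\label{eq:upper}
g\le C\big(\varepsilon^{3/2}\min\{B,1\}+\varepsilon\min\{A,\varepsilon\}\big).
\end{equation}

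Consider the plan in item 1, truncated at any $\tau$. It has $\min\{\tau,1\}\le B\le2$ and $A\ge\min\{\tau,\varepsilon\}/16$. By \eqref{eq:mild}, $y(T-1)=O(\varepsilon^{3/2})$. Hence $A\le\varepsilon/8+o(\varepsilon)$ and $q\le-\varepsilon/2$. It follows that
\[
h(\bar q)-h(q)\ge\varepsilon A/3,\qquad \bar y-y\ge\varepsilon^{3/2}(B/C-2TA).
\]
Since $\varepsilon^{1/2}T\to0$, this plan achieves
\begin{equation}\label{eq:lower}
g\ge\big(\varepsilon^{3/2}\min\{\tau,1\}+\varepsilon\min\{\tau,\varepsilon\}\big)/C .
\end{equation}
Every competitor has $A\le B\le\tau$, so \eqref{eq:upper} and \eqref{eq:lower} prove item 1.

A single lock-down that starts at $t_0$ has, after truncation, $A=\bar y(t_0)(1-e^{-B})$. If $\bar y(t_0)\le\varepsilon^{1/4}$, take $\tau=\varepsilon$. Then $g\le C\varepsilon^{9/4}$ by \eqref{eq:upper}, whereas $\varepsilon^2/C$ is attainable by \eqref{eq:lower}. If $\bar y(t_0)>\varepsilon^{1/4}$, take $\tau=1$. We may assume $g>0$. Then $h(q)<\bar m$, so $A\le q-\bar q\le C\varepsilon^{3/4}$ and $B\le C\varepsilon^{1/2}$. Now $g\le C\varepsilon^2$ by \eqref{eq:upper}, whereas $\varepsilon^{3/2}/C$ is attainable. This proves item 2.
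\end{proof}

\section{Conclusions}
\label{se:conclusions}

We have measured the cost of not knowing how long a quarantine will be obeyed, in a SIR model with a deadline and no running cost. If the lock-down brings the reproduction number to $1$ or below, and no other restriction is in force, this cost is less than $31\%$ of the avertable infections. The guarantee $e^{-1/e}$ is achieved by a single lock-down with an explicit start. It is the best constant over all parameters, although for given parameters another plan may be more efficient than ours.

The two hypotheses do not affect the shape of the optimal control when $\tau$ is known, but they matter when it is not. Under mitigation, every deterministic plan may be very inefficient. Under a temporary mild quarantine, splitting the lock-down may be the only way, among lock-downs, to secure a fixed share of the benefit.

We have not determined whether split plans guarantee a positive constant for all $\sigma_1\le1$ and $\sigma_2<\sigma_0$. It would also be interesting to include a running cost, or the hospital constraint of \cite{BPSV}.

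\section{Supplement}

We use the notation of Section \ref{se:timing}.

\emph{Proof of \eqref{eq:dF}, \eqref{eq:Q} and \eqref{eq:qT}.} Let $U=\bar Y\ell=\int_0^uY$. By \eqref{eq:odes},
\[
U'=Y=\bar m-bU-h(\bar q-aU),\qquad U(t,0)=0 .
\]
We differentiate in $t$, using $\dot{\bar q}=-\bar Y$ and $dh/dq=r$. This gives $\dot U'=r\bar Y-\delta\dot U$ with $\dot U(t,0)=0$, so that $\dot U=\bar YP$. Consequently
\begin{equation}\label{eq:var}
\dot g=b\bar YP=Ig',\qquad \dot q=-\bar Y(1+aP),\qquad \frac{\dot Y}Y=\frac rn-\delta I .
\end{equation}
Since $q'=-a\bar Yn$, we obtain \eqref{eq:qT}. Since $F$ is a function of $g$ alone, with $dF/dg=(1-z)/z$, we obtain \eqref{eq:dF}. Moreover $\log n=\int_0^u(aR-1)$, so
\begin{equation}\label{eq:dn}
\frac{\dot n}n=-a\bar Y\int_0^uR(1+aP),\qquad \frac{\dot Y}Y=\bar r+\frac{\dot n}n .
\end{equation}
Finally, $\frac d{dg}\log\frac{1-z}z=z^{-2}$, and therefore $Q=\dot Y/Y+\dot g/z^2$. The two expressions for $\dot Y/Y$ give \eqref{eq:Q}.

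\medskip
\emph{Proof of \eqref{eq:dTheta}.} Let $d=T-t$, so that $-\dot\Theta=r/n-\dot I$ evaluated at $u=d$. Write $M=1/n-a(\Theta-I)$. By \eqref{eq:var}, \eqref{eq:dn} and a change in the order of integration,
\[
-\dot I(t,d)=\int_0^d\Big(-\frac{R\dot q}n+I'\,\frac{\dot n}n\Big)=\bar Y\int_0^dR(1+aP)M .
\]
We also have $(r/n)'=-a\bar YR+\delta I'$ and $\delta'=a^2\bar YRn$. An integration by parts gives $\int_0^d\delta I'=\bar\delta\Theta+\int_0^d\delta'(\Theta-I)$, and hence
\[
\frac rn(t,d)=\bar r+\bar\delta\Theta-\bar Y\int_0^d anRM .
\]
Adding the two identities and using $1+aP-an=1-aK$, we obtain \eqref{eq:dTheta}.

\end{document}
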